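# The Limit Distribution of the Maximum Likelihood Mode of a Unimodal Density, with Financial Application

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the mode of a unimodal density is unknown, it can be chosen by the maximum likelihood method of Bickel and Fan, which needs no smoothing parameter. We derive the limit distribution of this mode estimator. If the density falls from its peak like $b|x-m_0|^k$, the error multiplied by $n^{1/(2k+1)}$ converges in law, and up to scale the limit depends only on $k$. The limit is a random draw from a critical multiplicative chaos, obtained by raising a Brownian profile likelihood to the power $2/3$. The result holds for i.i.d. samples, and for dependent samples whose conditional densities are smooth and average to the target density with error $o_P(n^{-k/(2k+1)})$. We verify the conditions for two conditionally Gaussian models of asset returns.

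Keywords: Unimodal, Mode, MLE, Concave majorant, Multiplicative chaos, Mixing.

## 1 Introduction

Histograms of asset returns usually have a single peak. Jeng and Mykland (2008) therefore proposed to estimate the density of a stationary return series by the unimodal Grenander estimator. They locate the peak by the method of Bickel and Fan (1996): try each observation as the mode, and keep the one with the largest likelihood. Their asymptotic theory concerns the density at points away from the mode. In this paper we study the estimated mode itself.

For i.i.d. data, Bickel and Fan proved consistency and bounded the rate. Shoung and Zhang (2001) obtained nearly optimal rates for the analogous least squares estimator in regression. The minimax rate at a peak with nonzero curvature is $n^{-1/5}$ (Has'minskii, 1979). Limit distributions are known for estimators with a tuning parameter, starting with Chernoff (1964), and for the MLE under the stronger constraint of log-concavity (Balabdaoui, Rufibach and Wellner, 2009). We know of no earlier limit distribution for the unimodal maximum likelihood mode, even for i.i.d. data.

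The obstacle is that the Grenander estimator has a spike at whichever point is declared the mode (Woodroofe and Sun, 1993). Every spatial scale, down to single spacings, contributes equally to the likelihood of this spike. The rescaled profile likelihood is therefore not tight, and the argmax theorem does not apply. We show that the maximizer nevertheless converges in law. Its limit remains random even when the Brownian limit of the local empirical process is given.

The proof treats the profile likelihood like a branching random walk. The barrier method and the randomly shifted Gumbel law come from Bramson (1978), Lalley and Sellke (1987), Aïdékon (2013), Bramson, Ding and Zeitouni (2016), and Biskup and Louidor (2016). The normalization of the limit measure follows Aïdékon and Shi (2014) and Duplantier et al. (2014). Our field is neither Gaussian nor indexed by a tree, so we prove the required estimates directly. We use the Poisson structure of concave majorants (Groeneboom, 1983; Abramson and Pitman, 2011), and we handle dependence by the soft local times of Popov and Teixeira (2015).

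Section 2 defines the estimator and states the results. Section 3 applies them to returns, and Section 4 concludes. Proofs are in the Appendix.

## 2 Method and asymptotic results

Let $\mathcal X=\{X_1,\dots,X_n\}$ be distinct observations with empirical distribution $F_n$. For $x\in\mathcal X$ define

$$L(x)=\max_g\sum_{X_i\ne x}\log g(X_i),\qquad \hat m\in\arg\max_{x\in\mathcal X}L(x),\tag{2.1}$$

where $g$ ranges over densities that are unimodal with mode $x$. Ties may be broken in any way. Define

$$Q(\lambda,x)=\sup_{I\ni x}\{\#(\mathcal X\cap I)-1-\lambda|I|\},$$

where $I$ ranges over closed intervals. Adding points to $\mathcal X$ can only increase $Q$. The following is a form of the known link between excess mass and likelihood (Müller and Sawitzki, 1991; Polonik, 1998).

**Lemma 2.1** *For $x,x'\in\mathcal X$, $\;L(x)-L(x')=\int_0^\infty\{Q(\lambda,x)-Q(\lambda,x')\}\,d\lambda/\lambda$.*

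### 2.1 Asymptotic results for independent and dependent observations

**Condition F.** The density $f$ is unimodal with mode $m_0$, and $f(x)=f_0-b|x-m_0|^k(1+o(1))$ as $x\to m_0$, for some $f_0,b,k>0$.

**Condition D.** Either the $X_i$ are i.i.d. with density $f$, or the following holds. They form a triangular array, adapted to filtrations generated by random elements of Polish spaces. Given the past, $X_i$ has an absolutely continuous density $f_i$, and

$$\sup_x\Big|\frac1n\sum_{i=1}^nf_i(x)-f(x)\Big|=o_P\big(n^{-k/(2k+1)}\big),\qquad \sup_{n,i}E\int(f_i^2+f_i'^2)<\infty.\tag{2.2}$$

Put

$$h=\Big(\frac{f_0}{nb^2}\Big)^{1/(2k+1)},\qquad N=nf_0h,\qquad Z_n(x)=\frac{n\{F_n(m_0+hx)-F_n(m_0)\}-Nx}{\sqrt N}.$$

Let $W$ be a standard two-sided Brownian motion and $Z(x)=W(x)-\int_0^x|v|^k\,dv$. For a path $w$ and an integer $t\ge1$, define

$$q_a(x;w)=\sup_{x_1\le x\le x_2}\{w(x_2)-w(x_1-)-a(x_2-x_1)\},$$

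$$\mathcal L_t(x)=\int_{-\infty}^{e^{t/2}}\big[q_a(x;Z)-q_a(0;Z)1\{a<1\}\big]\,da .$$

The integrand vanishes for sufficiently negative $a$, locally uniformly in $x$. In view of Lemma 2.1, $\mathcal L_t$ is the Brownian analogue of $L$, with the height of the fitted peak capped at $e^{t/2}$. Throughout, $\theta=2/3$.

**Theorem 1** *(i) There are constants $\kappa_t\asymp\sqrt t\,e^{-(\sqrt3-1)t}$ such that*

$$\kappa_t\exp\{\theta\mathcal L_t(x)\}\,dx\longrightarrow\mu(dx)$$

*vaguely in probability as $t\to\infty$. Almost surely, $\mu$ is finite, has no atoms, and charges every nonempty open interval.*

*(ii) Given $Z$, let $\zeta_k$ have distribution $\mu/\mu(\mathbb R)$. Under Conditions F and D,*

$$\Big(Z_n,\ \frac{\hat m-m_0}{h}\Big)\xrightarrow{L}(Z,\zeta_k),$$

*with the locally uniform topology on paths.*

The law of $\zeta_k$ is continuous and symmetric, and it depends only on $k$. In particular, when $f''(m_0)<0$,

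$$n^{1/5}\Big(\frac{f''(m_0)^2}{4f(m_0)}\Big)^{1/5}(\hat m-m_0)\xrightarrow{L}\zeta_2.$$

### 2.2 The likelihood of a flat density

Near its mode the density is almost flat, so the main work concerns a homogeneous Poisson process. Let $E_i$, $i\in\mathbb Z$, be i.i.d. standard exponential variables, with $E_i$ the spacing between the *sites* $i-1$ and $i$. For an interval of sites $I=[j_1,j_2]$, put $|I|=j_2-j_1$ and

$$\Sigma_u(I)=\sum_{j_1<i\le j_2}(1-e^uE_i),\qquad Q_u(j)=\max_{I\ni j}\Sigma_u(I).$$

Let $I_u(j)$ be the maximizing interval. We write $Q_u^B(j)$ when $I$ must lie in a block $B$.

For small $\delta>0$, let $N=\delta^{-2}$ and $T_\delta=\lceil\log N\rceil$. Let $u_t=\delta e^{t/2}$ for $0\le t<T_\delta$, and $u_{T_\delta}=\infty$. Define

$$V_t(j)=\int_\delta^{u_t}Q_u(j)\,du,\qquad H=V_{T_\delta},\qquad \beta_t=\tfrac{3\sqrt3}2\,t-\tfrac94\log(1+t).$$

The sequence $\beta_t$ is increasing. Below, $c$ and $C$ denote positive constants that do not depend on $\delta$.

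We first need estimates for random walks. Call a walk $R_t$, $0\le t\le\nu$, with $R_0=0$ *regular* if its steps are independent and

$$Ee^{c|\Delta R_t|}\le C,\qquad \operatorname{Var}\Delta R_t\ge c,\qquad |E(R_t-R_s)|\le C\log(2+|t-s|).$$

The reversed walk $R_{\nu-t}-R_\nu$ is also regular, and a tilde refers to it. Define the events

$$U_\nu(a)=\{R_t\le a+t^{1/8},\ t\le\nu\},$$

$$A_\nu(K)=\{R_t\le K-t^{1/8},\ |\Delta R_t|\le K+t^{1/16},\ 1\le t\le\nu\}.$$

Let $\bar R=R-ER$, $\sigma_\nu^2=\operatorname{Var}R_\nu$, and $\varrho(x)=\sqrt{2/\pi}\,x_+e^{-x^2/2}$.

**Lemma 2.2** *The following hold uniformly over regular walks with given constants, for $a,a'\ge0$.*

*(a) $E[\sqrt\nu+R_\nu^-;\,U_\nu(a)]\le C(1+a)$.*

*(b) $P(U_\nu(a),\,\tilde U_\nu(a'),\,R_\nu\in[x,x+1])\le C(1+a)(1+a')\nu^{-3/2}$.*

*(c) We have*

$$P(U_\nu(a),\ R_t>-t^{1/8}\text{ for some }t\in[s,\nu])\le C_as^{-1/8}\nu^{-1/2},$$

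$$P(U_\nu(a),\ |\Delta R_t|>x)\le C_ae^{-cx}\nu^{-1/2}.$$

*Hence $\sqrt\nu\,P(U_\nu(a)\setminus A_\nu(K))\to0$ as $K\to\infty$, uniformly in $\nu$.*

*(d) Let $1\le z\le z_0$, $\tau=\min\{t:\bar R_t>z\}$ and $\eta_\nu(z)=E[z-\bar R_\nu;\tau>\nu]$. Then $\eta_\nu(z)\ge z$, and $\eta_\nu(z)-\eta_{\nu'}(z)\to0$ as $\nu,\nu'\to\infty$. Moreover,*

$$\frac{\sigma_\nu}{\eta_\nu(z)}\,P\Big(\frac{z-\bar R_\nu}{\sigma_\nu}\in dx,\ \tau>\nu\Big)\to\varrho(x)\,dx$$

*weakly. The convergence is in total variation if the law of each step dominates $c$ times Lebesgue measure on some unit interval.*

Next we find a random walk in the likelihood. Fix a site $j$, and consider the two walks with steps $1-E_i$ that leave $j$ to the right and to the left. Cut them at the vertices of their concave majorants. Each piece, or *face*, has a length $\ell$ and a *level* $v=-\log(\text{mean spacing})>0$. Levels decrease away from $j$. The interval $I_u(j)$ is the union of the faces with $v>u$, and

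$$Q_u(j)=\sum_{\text{faces}}\ell\,(1-e^{u-v})_+.$$

For i.i.d. continuous centered steps, the faces form a Poisson process of path segments (Abramson and Pitman, 2011, Theorem 9). Their lengths and increments have intensity $\ell^{-1}P(\text{sum of }\ell\text{ steps}\in dx)$ on $x>0$. In our case, the intensity on each side is

$$p_\ell\,e^{-\ell\psi(v)}\,dv,\qquad p_\ell=\frac{\ell^\ell e^{-\ell}}{\ell!},\qquad \psi(v)=e^{-v}-1+v.\tag{2.3}$$

Fix a *horizon* $T\le T_\delta$, and put $\hat t=\min(t,T-t)$. The *weight* of a face is its contribution to $V_T(j)$. It equals $\ell\psi(v-\delta)$ when $\delta<v\le u_T$. For $t<T$, let $\xi_t$ be the total weight of the faces with level in $(u_{t-1},u_t]$. Let $\xi_T$ be the total weight above $u_{T-1}$. Put

$$Y_t=\xi_1+\dots+\xi_t,\qquad S_t=Y_t-\beta_t,\qquad dP^*\propto e^{\theta Y_T}dP .$$

Thus $Y_T=V_T$. The faces remain Poisson under $P^*$. Let $\mathcal F_s$ be generated by the faces with level at most $u_s$. All these objects depend on $j$.

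**Lemma 2.3** *(a) For $1\le t\le T$,*

$$0\le V_t-Y_t\le\sum_{i>t}\min(1,2e^{-(i-t-1)/2})\,\xi_i,\qquad Ee^{3(V_t-Y_{t-1})/4}\le C.$$

*If $t<T_\delta$, then also $|I_{u_t}(j)|\le CNe^{-t}(V_t-V_{t-1})$.*

*(b) Under $P^*$ the walk $S$ is regular, and $E^*S_t=\frac94\log(1+t)+O(1)$. Its steps with $2\le t\le T/2$ satisfy the last condition of Lemma 2.2(d). On the faces belonging to steps $s+1,\dots,t$,*

$$\frac{dP}{dP^*}=C_{s,t}\,e^{-(t-s)}\Big(\frac{1+t}{1+s}\Big)^{3/2}e^{-\theta(S_t-S_s)},\tag{2.4}$$

*where $C_{s,t}\asymp1$ is deterministic.*

**Lemma 2.4** *For $a\ge0$,*

$$P\big(V_t(j)>\beta_t+a+\hat t^{1/8}\text{ for some }t\le T,\ 0\le j\le N\big)\le Ce^{-a/2}.$$

We will count sites at which the following event holds:

$$G_j(K,y)=\big\{S_t\le K-\hat t^{1/8}+y1\{t>T/2\},\ \ |\Delta S_t|\le K+\hat t^{1/16},\ \ 1\le t\le T\big\}.$$

Note that $G_j(K,y)\subset G_j(K+|y|,0)$. For $a\ge0$, let $G_j^a=G_j(K,0)\cap\{S_T\ge-a\}$.

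**Lemma 2.5** *If $0\le t<T$ and $Ne^{-t-1}<|j-j'|\le Ne^{-t}$, then*

$$P(G_j^a\cap G_{j'}^{a'})\le C_K(1+a)(1+a')\,e^{\theta(a+a')}\,e^{t-2T}\exp(-\hat t^{1/8}/4).$$

The next lemma says that the effect of the coarse scales does not depend on what is required at the fine scales.

**Lemma 2.6** *Fix a large $K$, and let $p'\le p\le T/2$ tend to infinity as $\delta\to0$. There are $\mathcal F_s$-measurable variables $D_s\ge0$ such that, for both $\nu=p$ and $\nu=p'$,*

$$\sigma_\nu E^*[\Phi\,F(S_\nu);A_\nu(K)]-E^*[\Phi D_s]\int F(-\sigma_\nu x)\varrho(x)\,dx\to0$$

*as $\delta\to0$ and then $s\to\infty$. This is uniform over $\mathcal F_s$-measurable $|\Phi|\le1$ and measurable $|F|\le1$. In the same limit, $E^*D_s\asymp1$.*

Let $W_\delta(x)=\delta\sum_{0<i\le Nx}(1-E_i)$, with the usual sign convention for $x<0$. Let $M_\delta(J)=\max_{j\in NJ}H(j)-\beta_{T_\delta}$. The lemmas lead to the following theorem.

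**Theorem 2** *(i) There are constants $\kappa_t\asymp\sqrt t\,e^{-(\sqrt3-1)t}$ such that $\kappa_t\exp\{\theta\int_1^{e^{t/2}}q_a(x;W)\,da\}\,dx$ converges vaguely in probability to a locally finite measure $\Gamma$. Almost surely, $\Gamma$ has no atoms and has full support.*

*(ii) Every sequence $\delta\to0$ has a subsequence with the following property, for some constant $\chi\in(0,\infty)$. For any disjoint bounded intervals $J_1,\dots,J_r$ of positive length, $(W_\delta,(M_\delta(J_i))_i)$ converges in law to $(W,(M_i)_i)$, where*

$$P(M_i\le y_i\text{ for all }i\mid W)=\exp\Big\{-\chi\sum_ie^{-\theta y_i}\Gamma(J_i)\Big\}.\tag{2.5}$$

The constant $\chi$ has no effect on the location of the maximum.

## 3 Mode estimation for asset returns

**Stationary volatility.** Let $X_i=m_0+\sigma_i\varepsilon_i$, where $\varepsilon_i$ is standard normal and independent of the past, and $\sigma_i$ is known at time $i-1$. The volatility may depend on past returns. Assume that $(\sigma_i)$ is stationary and bounded away from zero. Assume also that its strong mixing coefficients satisfy $\sum_j\alpha(j)<\infty$, the rate used by Jeng and Mykland (2008).

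The marginal density is a scale mixture of normals, so it satisfies Condition F with $k=2$. The conditional densities $f_i$ are bounded in the Hilbert norm $\{\int(g^2+g'^2)\}^{1/2}$, which dominates the supremum norm. Bounded centered Hilbert-valued variables satisfy $|E\langle U,V\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty$, where $\alpha$ is their mixing coefficient (Dehling and Philipp, 1982). The first expression in (2.2) is therefore $O_P(n^{-1/2})$, and Theorem 1 gives

$$\Big(\frac{n\,(E\sigma^{-3})^2}{4\sqrt{2\pi}\,E\sigma^{-1}}\Big)^{1/5}(\hat m-m_0)\xrightarrow{L}\zeta_2.\tag{3.1}$$

**High-frequency returns.** Let a log price on $[0,1]$ have constant drift and a volatility $\sigma_t$ that is independent of the driving Brownian motion. Assume that the paths of $\sigma$ are positive and Hölder continuous of some order above $2/5$. Let $X_i$ be $\sqrt n$ times the return over $[(i-1)/n,i/n]$.

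Given $\sigma$, the $X_i$ are independent and normal. Their average density is uniformly within $o(n^{-2/5})$ of $f(x)=\int_0^1\sigma_t^{-1}\varphi(x/\sigma_t)\,dt$, where $\varphi$ is the standard normal density. Hence (3.1) holds conditionally on $\sigma$, with $m_0=0$ and with $E\sigma^{-r}$ replaced by $\int_0^1\sigma_t^{-r}dt$. Neither stationarity nor mixing is needed.

In both models, suppose that $\hat h/h\to1$ in probability and that $P(|\zeta_2|\le z)=0.9$. Then $\hat m\pm z\hat h$ is an asymptotic 90% confidence interval for the mode.

## 4 Conclusion

Under Conditions F and D, the maximum likelihood mode has exact rate $n^{-1/(2k+1)}$ and a universal limit law, although the estimator makes no use of $k$. The limit has two sources of randomness. The local empirical process determines the measure $\mu$, and the microscopic spacings select a point from it. We have no closed form for the law of $\zeta_k$ and have not computed its quantiles. Rounded prices, and leverage in the continuous-time model, are not treated here.

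## 5 Appendix

### 5.1 Proof of Lemma 2.1

Optimizing over a scale factor shows that, up to a constant depending only on $n$, $L(x)$ is the maximum of $\sum_{X_i\ne x}\log g(X_i)-\int g$ over all $g\ge0$ that are unimodal about $x$. With $I_\lambda=\{g>\lambda\}\cup\{x\}$, this criterion equals

$$\int_0^\infty\big[\#(\mathcal X\cap I_\lambda)-1-\lambda|I_\lambda|-(n-1)1\{\lambda<1\}\big]\frac{d\lambda}\lambda.$$

The smallest intervals attaining $Q(\lambda,x)$ shrink as $\lambda$ increases. They are thus the level sets of a single $g$, and the integrand can be maximized separately for each $\lambda$.

### 5.2 Proof of Lemma 2.2

We begin with flat barriers, by a martingale argument as in Denisov, Sakhanenko and Wachtel (2018). Define $\tau$ and $\eta_\nu$ as in (d), for any $z\ge0$. Optional stopping gives $\eta_\nu(z)=z+E[\bar R_\tau-z;\tau\le\nu]$, and

$$0\le\bar R_\tau-z\le\tau^{1/8}+\sum_{t\ge\tau}(\Delta\bar R_t-t^{1/8})_+.\tag{5.1}$$

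By Harris' inequality, $\eta_\nu(z)\ge E\bar R_\nu^-\,P(\tau>\nu)\ge c\sqrt\nu\,P(\tau>\nu)$. Using $\tau\le\nu$ in (5.1), we get $P(\tau>\nu)\le C(1+z)\nu^{-3/8}$. This holds for every length, so $E[\tau^{1/8};\tau\le\nu]\le C(1+z)$. A second use of (5.1) gives

$$z\le\eta_\nu(z)\le C(1+z),\qquad P(\tau>\nu)\le C(1+z)\nu^{-1/2},\tag{5.2}$$

and also $\eta_\nu-\eta_{\nu'}\to0$.

Split the steps into three blocks of comparable length. Given the outer blocks, $R_\nu\in[x,x+1]$ has probability at most $C\nu^{-1/2}$, by the Berry–Esseen theorem. Bound the first block by the forward barrier and the last by the reversed barrier. This *three-block argument* proves (b) for $\bar R$ with flat barriers. It also shows that (a) implies (b).

(a) On $U_\nu(a)$ we have $\bar R_t\le a+Ct^{1/8}$. The case $\max\bar R\le a$ is covered by (5.2). Otherwise the maximum is attained at some $t\ge1$, with value in $(a,a+Ct^{1/8}]$. By the flat form of (b), the first $t$ steps contribute at most $C(1+a)t^{-5/4}$. The walk then stays below $\bar R_t$, so by (5.2) the remaining steps contribute a factor $C\sqrt{\nu/(\nu-t+1)}$ to the expectation. The sum over $t$ is at most $C(1+a)$.

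(c) Suppose that $-t^{1/8}<R_t\le a+t^{1/8}$. Apply (b) before time $t$ and (a) after it, and sum over unit intervals for $R_t$. The probability is at most $C_at^{-9/8}(\nu-t+1)^{-1/2}$. Summing over $t\ge s$ gives the first bound. For the second, condition on $\Delta R_t$ and apply (a) to the walk with this step deleted, with $a+1+|\Delta R_t|$ in place of $a$. The last claim follows, since $R_t>K-t^{1/8}$ is possible on $U_\nu(a)$ only when $2t^{1/8}>K-a$.

(d) Let $g$ be bounded and Lipschitz, and let $r=\lfloor\epsilon\nu\rfloor$. Condition on $\tau>r$ and $(z-\bar R_r)/\sigma_\nu=x$. By the invariance and reflection principles, the conditional mean of $g((z-\bar R_\nu)/\sigma_\nu)1\{\tau>\nu\}$ is

$$x\int g\varrho+O(\epsilon x+x^2)+o(1),$$

uniformly in $x\ge0$. Also $E[(z-\bar R_r)^2;\tau>r]\le z^2+CE(\tau\wedge r)\le C\sqrt r$. Take expectations, use (5.2), and let $\nu\to\infty$ and then $\epsilon\to0$. This proves weak convergence.

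By this result, dropping the barrier during the last $r$ steps changes the normalized measure by $O(\epsilon)+o(1)$ in total variation. Under the additional condition, with probability tending to one, those steps contain $\lfloor cr/2\rfloor$ uniform summands that are independent of everything else. Their standardized sum is asymptotically normal in total variation. Our measures are thus within $O(\epsilon)+o(1)$ of a tight family convolved with a fixed Gaussian. Such a family is relatively compact in total variation. As $\epsilon$ is arbitrary, the weak limit is also a total variation limit.

### 5.3 Proof of Lemma 2.3

The function $u\mapsto1-e^{u-v}$ is nonnegative, decreasing and concave on $[\delta,v]$. So a face with $v>u_t$ contributes to $V_t$ at most a fraction $2u_t/(v\wedge u_T)$ of its weight. This proves the first inequality in (a).

Next, $I=I_{u_t}(j)$ has $\Sigma_{u_t}(I)\ge0$, so $Q_u(j)\ge|I|(1-e^{u-u_t})$ for $u\le u_t$. Hence $V_t-V_{t-1}\ge c|I|u_t^2$, which is the bound on $|I|$.

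For $t<T$ and $0\le\vartheta\le3/4$, (2.3) gives

$$\log Ee^{\vartheta\xi_t}=2\int_{u_{t-1}}^{u_t}\sum_\ell p_\ell\,e^{-\ell\psi(v)}\big(e^{\vartheta\ell\psi(v-\delta)}-1\big)\,dv.$$

By Stirling's formula, for $i=0,1,2$ and $0<z\le1$,

$$\sum_\ell p_\ell\,\ell^ie^{-\ell z}=(1+O(\sqrt z))\int_0^\infty(2\pi x)^{-1/2}x^ie^{-xz}\,dx.$$

Also $\psi(v)=\frac12v^2(1+O(v))$ and $1-2\delta/v\le\psi(v-\delta)/\psi(v)\le1$. Therefore

$$\log Ee^{\vartheta\xi_t}=(1-\vartheta)^{-1/2}-1+O(e^{-t/2}+u_t),$$

and the same holds for the first two derivatives in $\vartheta$. The errors have a bounded sum over $t$. At $\vartheta=2/3$ the main term is $\sqrt3-1$ and its derivative is $3\sqrt3/2$.

If $T=T_\delta$, then $u_{T-1}\ge e^{-1/2}$, and the same integral gives $Ee^{3\xi_T/4}\le C$. For $0\le r\le1$, Jensen's inequality gives $Ee^{3r\xi_i/4}\le C^r$. With the first inequality in (a), this bounds $Ee^{3(V_t-Y_{t-1})/4}$. The bound also covers the last step $V_T-Y_{T-1}$ of a shorter horizon. Every step has $P^*$-variance at least $c$, because its faces with weight of order one have total intensity at least $c$. Regularity, the formula for $E^*S_t$, and (2.4) follow.

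Finally, let $2\le t\le T/2$ and $w\in[1,2]$. There are $\asymp u_t^{-2}$ lengths $\ell$ for which $\ell\psi(v-\delta)=w$ has a solution $v\in(u_{t-1},u_t]$. Each contributes $\asymp p_\ell/\{\ell\psi'(v-\delta)\}\asymp u_t^2$ to the intensity of weights at $w$. The total intensity of the step is bounded. So the event that it has exactly one face gives $\xi_t$ a density component of at least $c$ on $[1,2]$.

### 5.4 Proof of Lemma 2.4

We first show that, for one site, $1\le t\le T$, $a\ge0$ and real $x$,

$$P\big(V_i\le\beta_i+a+\hat\imath^{1/8}\text{ for }i<t,\ \ V_t\ge\beta_t+x\big)\le C(1+a+|x|+\hat t)^2e^{-t-\theta x}.\tag{5.3}$$

Since $Y_i\le V_i$, the event implies $S_i\le a+\hat\imath^{1/8}$ for $i<t$. By (2.4) and Lemma 2.2(b), this occurs together with $S_{t-1}\in[y,y+1]$ with probability at most $C(1+a+|y|+\hat t)^2e^{-t-\theta y}$. The independent variable $V_t-Y_{t-1}$ must then exceed $x-y-1$, which has probability at most $Ce^{-3(x-y)_+/4}$. Summing over integers $y$ gives (5.3).

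To treat all sites of a block $B$ at once, delete the spacings of $B$ and join its endpoints into one site. Let $Q^\circ$ and $V^\circ$ be the quantities at this site. They have the same law as $Q(0)$ and $V(0)$, and they are independent of the spacings in $B$. For $j\in B$,

$$Q_u^\circ+\Sigma_u(B)\le Q_u(j)\le Q_u^\circ+Q_0^B(j).$$

With $\rho=u_t\Sigma_{u_t}(B)^-$, it follows that

$$V_i^\circ-\rho\le V_i(j)\le V_i^\circ+u_tQ_0^B(j),\qquad i\le t.\tag{5.4}$$

If $|B|\le2u_t^{-2}$, then every moment of $\rho$ is bounded. Also $\rho'=u_t\max_{j\in B}Q_0^B(j)$ has $Ee^{\rho'}\le C$. This follows from Doob's inequality if $u_t\le1/4$, and from $Q_0^B\le|B|$ otherwise.

Let $t$ be the first time at which some site crosses the barrier. Cover $[0,N]$ by at most $Ce^t$ blocks with $|B|\le Ne^{-t}$. When $t=T_\delta$, use single sites and $\rho=\rho'=0$. Condition on a block, and apply (5.3) to $V^\circ$ with $a+\rho$ in place of $a$ and $x=a+\hat t^{1/8}-\rho'$. The total probability is at most

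$$C\sum_t(1+a+\hat t)^2e^{-\theta(a+\hat t^{1/8})}\le Ce^{-a/2}.$$

### 5.5 Proof of Lemma 2.5

Constants here may depend on $K$. On $G_j(K,0)$, Lemma 2.3(a) gives

$$V_i\le\beta_i+C-\tfrac12\hat\imath^{1/8},\qquad V_i-V_{i-1}\le C(1+\hat\imath^{1/16}),\qquad |I_{u_i}(j)|\le CNe^{-i}(1+\hat\imath^{1/16}),\tag{5.5}$$

the last for $1\le i<T$.

Let $d=|j-j'|$, $r=\lceil\log(2+\hat t)\rceil+r_0$ and $s=\min(t+r,T)$. Let $B$ and $B'$ consist of the sites within $d/2$ of $j$ and of $j'$. They have no spacing in common. If $r_0$ is a large constant and $s<T$, then (5.5) gives $I_u(j)\subset B$ and $I_u(j')\subset B'$ for all $u\ge u_s$. Put $\omega=C(1+\hat t^{1/12})$ with $C$ large, so that $V_s-V_t\le\omega$ at both sites.

Decompose the event according to the integers $z=\lfloor\beta_t-V_t(j)\rfloor$ and $z'=\lfloor\beta_t-V_t(j')\rfloor$. Both are at least $\frac12\hat t^{1/8}-C$.

*Fine scales.* The event implies

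$$\int_{u_i}^{u_T}Q_u^B(j)\,du\ge\beta_T-\beta_i-a-C\quad(s\le i\le T),$$

$$\int_{u_s}^{u_T}Q_u^B(j)\,du\ge\beta_T-\beta_s-a+z-\omega.$$

Call this pair of conditions $\mathcal E$, and define $\mathcal E'$ likewise for $j'$. These events are independent, and they are decreasing in the spacings.

The integral from $u_i$ is at most $V_T-V_i\le Y_T-Y_i$. So $\mathcal E$ implies $S_i-S_T\le a+C$ for $s\le i\le T$, and $S_T-S_s\ge z-a-\omega$. If $S_T-S_s\in[x,x+1]$, then also $S_i-S_s\le x+a+C$. Apply (2.4) and Lemma 2.2(b), use $(1+T)/(1+s)\le1+T-s$, and sum over $x$. This gives

$$P(\mathcal E)\le Ce^{s-T}(1+a)(1+|z|+\omega)\,e^{-\theta(z-a-\omega)}.$$

The bound also holds when $s=T$, since $\mathcal E$ is then empty unless $z\le a+\omega$.

*Coarse scales.* Let $t\ge1$, and delete the smallest block $B''$ that contains $B\cup B'$. Since $\Sigma_0(I)=e^{-u}\Sigma_u(I)+(1-e^{-u})|I|$, we have

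$$u_tQ_0^{B''}(j)\le u_tQ_{u_t}(j)+u_t^2|B''|\le C(V_t-V_{t-1})+2\le\omega-1,$$

and likewise for $j'$. By (5.4), $V_t^\circ\ge\beta_t-(z\wedge z')-\omega$, and $V_i^\circ\le\beta_i+C+\rho$ for $i\le t$. By (5.3), the probability of this given the spacings in $B''$ is at most

$$C(1+\rho)^2(1+|z\wedge z'|+\hat t)^2\,e^{-t}\,e^{\theta(z\wedge z'+\omega)}.$$

For $t=0$ we have $z=z'=0$, and this bound is trivial.

The variable $\rho$ is increasing in the spacings. Harris' inequality therefore gives $E[(1+\rho)^2;\mathcal E\cap\mathcal E']\le CP(\mathcal E)P(\mathcal E')$. The term $(z,z')$ is thus at most a polynomial in $|z|,|z'|,\hat t$ times

$$(1+a)(1+a')e^{\theta(a+a')}\,e^{t-2T}\,e^{2r+3\theta\omega}\,e^{-\theta(z\vee z')}.$$

Sum over $z$ and $z'$. The result follows because $r+\omega=o(\hat t^{1/8})$ as $\hat t\to\infty$, and $\theta/2>1/4$.

### 5.6 Proof of Lemma 2.6

Let $\bar S=S-E^*S$. For large $s$,

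$$A_\nu(K)\subset A_s(K)\cap\{\bar S_t\le0,\ s\le t\le\nu\}\subset U_\nu(K+C).$$

By Lemma 2.2(c), the probabilities of the first two events differ by at most $\epsilon_s\nu^{-1/2}$, where $\epsilon_s\to0$. On $A_s(K)$, the variable $z=-\bar S_s$ lies in a bounded interval $[1,z_0(s)]$.

Condition on $\mathcal F_s$ and apply the total variation form of Lemma 2.2(d) to the steps after $s$. This proves the claim for both values of $\nu$, with $D_s=1_{A_s(K)}\,\eta_{p'-s}(z)$. The shift $E^*S_\nu=o(\sigma_\nu)$ and the variance of the first $s$ steps are immaterial, because small translations and dilations change $\varrho$ little in $L^1$.

Finally, $P^*(A_\nu(K))\asymp\nu^{-1/2}$ for large $K$, by Lemma 2.2(a), (c) and (d). Taking $\Phi=F=1$ gives $E^*D_s\asymp1$.

### 5.7 Proof of Theorem 2

We use two horizons: $T=T_\delta$, and some $T'\le T/2$ with $T'\to\infty$. Primes refer to the second. Put $p=\lfloor T/2\rfloor$ and $p'=\lfloor T'/2\rfloor$. Until Step 7, intervals $J$ are half-open with dyadic endpoints.

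**Step 1. Two random measures.** Let $I=I_{u_p}(j)$. Call $j$ a *leader* if it is the leftmost maximizer over $I$ of

$$H^I(j')=\int_{u_p}^\infty Q_u^I(j')\,du.$$

This property depends only on the faces of $j$ above level $u_p$. The intervals $I_u(j)$ are nested, so $H(j')-H(j)\ge H^I(j')-H^I(j)$ for $j'\in I$. Hence $j$ is a leader whenever it is the leftmost maximizer of $H$ over $I$. If two leaders each lie in the other's interval, then their intervals coincide almost surely, and so the leaders are equal.

Define

$$\mathcal N_\delta^K(J,y)=\#\{j\in NJ:\ j\text{ is a leader},\ G_j(K,y),\ S_T(j)>y\},$$

$$\Gamma_\delta(J)=\frac{e^{T'}}{NT'}\sum_{j\in NJ}e^{\theta S'_{T'}(j)}.$$

Let $\Gamma_\delta^K$ be the same sum restricted to $G'_j(K,0)\cap\{S'_{T'}\ge-K\sqrt{T'}\}$. By (2.4), restricting each summand to an event of $P^*$-probability $\pi$ gives a sum with mean of order $|J|\sqrt{T'}\,\pi$. Lemma 2.2(a) and (b) give

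$$P(G_j(K,y),S_T>y)\le C_{K,y}/N,\qquad E\Gamma_\delta^K(J)\le C_K|J|.\tag{5.6}$$

**Step 2. Truncation.** We claim two facts, as $\delta\to0$ and then $K\to\infty$. First, with probability tending to one, every $j\in NJ$ with $S_T(j)>y$ satisfies $G_j(K,y)$. Second, $\Gamma_\delta(J)-\Gamma_\delta^K(J)\to0$ in probability.

By Lemma 2.4, it suffices to consider sites with $S_t\le a+\hat t^{1/8}$ for all $t$, where $a$ is fixed and large. For the first claim we then have $S_T\in(y,a]$, and both $U_T(a)$ and $\tilde U_T(a-y)$ hold. Use the three-block argument, taking as one outer block the half of the walk in which $G_j(K,y)$ fails. By Lemma 2.2(a) and (c), the $P^*$-probability is at most $\epsilon_KT^{-3/2}$, where $\epsilon_K\to0$. Now apply (2.4) and sum over $j$.

For the second claim, Lemma 2.2(a) and (c) show that the discarded part of $U_{T'}(a)$ has $P^*$-probability at most $\epsilon_K/\sqrt{T'}$.

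With (5.6), these claims show that $\Gamma_\delta(J)$ is tight. They also show that $M_\delta(J)\to-\infty$ and $\Gamma_\delta(J)\to0$ in probability, as $\delta\to0$ and then $|J|\to0$.

**Step 3. Second moments.** For fixed $K$, both $\mathcal N_\delta^K(J,y)$ and $\Gamma_\delta^K(J)$ are bounded in $L^2$. If $J$ is divided into equal cells $B$, then, as $\delta\to0$ and then the mesh tends to zero,

$$\sum_BE\,\Gamma_\delta^K(B)^2\to0,\qquad \sum_BP\big(\mathcal N_\delta^K(B,y)\ge2\big)\to0.\tag{5.7}$$

To prove this we may assume $|J|\le1$. There are at most $CN^2e^{-t}$ pairs at scale $t$ in Lemma 2.5. They contribute at most $C\exp(-\hat t^{1/8}/4)$ to either second moment. For $\Gamma_\delta^K$, this follows on bounding the restricted summand by $C\sum_ae^{-\theta a}1_{G_j'^a}$, over integers $0\le a\le K\sqrt{T'}+1$, since $\sum_a(1+a)\le CT'$.

These bounds are summable, which proves the claims except for pairs at distance at most $l$ (for $\mathcal N$) or $lNe^{-T'}$ (for $\Gamma$), with $l$ fixed. For $\Gamma_\delta^K$ these pairs contribute at most $(Cl/T')E\Gamma_\delta^K(J)\to0$, since $S'_{T'}\le K$. For $\mathcal N_\delta^K$ they contribute $O(l)$ to the second moment, by (5.6).

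If two distinct leaders are within distance $l$, then one of them has at most $l$ faces above $u_p$ on one side. Under $P^*$ this number is Poisson with mean at least $cT$. By (2.4), the expected number of such sites with $S_T>y$ is $O(T^{3/2}e^{-cT})$. This completes (5.7).

**Step 4. Lower bounds.** Let $K$ be large. Lemma 2.2(d) gives $P^*(U_{T'}(C))\ge c/\sqrt{T'}$. By the estimate in Step 2, $E\Gamma_\delta^K(J)\ge c|J|$.

Next let $\tilde S$ be the reversed walk, and put

$$F(x)=P^*\big(\tilde A_{T-p}(K-1),\ x-\tilde S_{T-p}\in(0,1]\big).$$

Then $F\le C/T$, by Lemma 2.2(a) and the Berry–Esseen theorem. By Lemma 2.2(c) and (d), $\int F(x)\varrho(-x/\sigma_p)\,dx\ge c/\sqrt T$. Lemma 2.6 gives $P^*(G_j(K,0),\,0<S_T\le1)\ge cT^{-3/2}$.

The number of sites $j\in[0,N]$ with this property therefore has mean at least $c$. Its second moment is bounded, as in Step 3. So such a site exists with probability at least $c$. By (5.5) with $i=1$, it follows that for a block $B$ of $CN$ spacings,

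$$P\Big(\max_{j\in B}\int_\delta^\infty Q_u^B(j)\,du\ge\beta_T-C\Big)\ge c.$$

Apply this with $\delta e^{s/2}$ in place of $\delta$, to $\asymp e^s$ disjoint blocks in $NJ$. The trials are independent, and any success gives $M_\delta(J)\ge-C(1+s)$. With Lemma 2.4, this shows that $M_\delta(J)$ is tight in $\mathbb R$.

**Step 5. Comparison of first moments.** Let $\Phi$ be a bounded Lipschitz function of a path on a compact interval. We claim that

$$E[\Phi(W_\delta)\,\mathcal N_\delta^K(J,y)]-\chi_\delta^K\,e^{-\theta y}\,E[\Phi(W_\delta)\,\Gamma_\delta^K(J)]\to0,\tag{5.8}$$

where the numbers $\chi_\delta^K$ are bounded in $\delta$ and do not depend on $\Phi$, $J$ or $y$.

Delete the spacings of $I_{u_s}(j)$ and move the others toward $j$ to close the gap. Let $\Phi_j$ be the value of $\Phi$ on the resulting path. It is $\mathcal F_s$-measurable. At any site counted in (5.8), the deleted length is at most $CN(1+s)e^{-s}$, by (5.5). So $|\Phi_j-\Phi(W_\delta)|$ is bounded by a constant times the modulus of continuity of $W_\delta$ at lag $C(1+s)e^{-s}$. By the $L^2$ bounds, we may replace $\Phi(W_\delta)$ by $\Phi_j$ in the $j$th summands. The error vanishes as $\delta\to0$ and then $s\to\infty$.

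Now use (2.4), and integrate out the faces above $u_p$. The $j$th summand of the first expectation becomes

$$C_\delta\,N^{-1}T^{3/2}e^{-\theta y}\,E^*[\Phi_j\,F(S_p-y);A_p(K)],\qquad C_\delta\asymp1.$$

Here $F(x)$ is the $P^*$-mean, given $S_p=x$, of $e^{-\theta S_T}$ on the event that $j$ is a leader, $S_T>0$, and the conditions of $G_j(K,0)$ hold for $t>p$. As in Step 4, $F\le C/T$.

Apply Lemma 2.6 to $TF$. The shift by $y=o(\sigma_p)$ is immaterial. Up to a vanishing error, the first expectation is $\chi'_\delta e^{-\theta y}\Theta$, where

$$\Theta=N^{-1}\sum_{j\in NJ}E^*[\Phi_jD_s]$$

and $\chi'_\delta$ is bounded and does not depend on $\Phi,J,y,s$. The same argument at time $p'$ shows that the second expectation is $\chi''_\delta\Theta$, up to a vanishing error. Taking $\Phi=1$ and using Step 4 gives $\chi''_\delta\ge c$. This proves (5.8) with $\chi_\delta^K=\chi'_\delta/\chi''_\delta$.

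**Step 6. Subsequential limits.** Pass to a subsequence along which $W_\delta,M_\delta,\Gamma_\delta,\Gamma_\delta^K,\mathcal N_\delta^K$ converge jointly in law and $\chi_\delta^K$ converges. Here $J$ is dyadic, $K$ is an integer, and $y$ ranges over a countable dense set that avoids the atoms of the limits of $M_\delta(J)$. Denote the limits by $W,M,\Gamma^\infty,\Gamma^K,\mathcal N^K,\chi^K$.

By Step 2, $\Gamma^K\uparrow\Gamma^\infty$. By (5.7), $\max_B\Gamma^\infty(B)\to0$ as the mesh tends to zero. Hence $\Gamma^\infty$ extends to a measure without atoms.

*Given $W$, the pairs $(M(J_i),\Gamma^\infty(J_i))$ are independent for disjoint $J_i$.* By the end of Step 2, we may assume that the $J_i$ have disjoint neighborhoods $J_i^+$. For large fixed $s$, with high probability $I_{u_s}(j)\subset NJ_i^+$ for all $j\in NJ_i$, because $\sup_x|W_\delta(x)|/(1+|x|)$ is tight. The integrals of $Q_u(j)$ above $u_s$ can then be computed from the spacings in $NJ_i^+$ alone. The remaining part satisfies

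$$V_s(\lfloor Nx\rfloor)\to\int_1^{e^{s/2}}q_a(x;W)\,da\tag{5.9}$$

locally uniformly, jointly in law with $W_\delta$. This follows from Donsker's theorem, since Kolmogorov's inequality makes the maximizing intervals tight.

The limit in (5.9) is continuous. Divide $J_i$ into small cells. Then each pair is approximated in probability by a function of $W$ and of the cell maxima and cell sums computed within $NJ_i^+$. These local quantities, together with the increments of $W_\delta$ on $J_i^+$, are independent over $i$ and independent of the other increments. This independence passes to joint limits, where it implies conditional independence given $W$. Letting the approximation error tend to zero proves the assertion.

*The measure $\Gamma^\infty$ is a function of $W$.* Given $W$, $\Gamma^\infty(J)$ is a sum of independent nonnegative terms $\Gamma^\infty(B)$ whose maximum tends to zero. Truncate the terms at $\epsilon$. The variance of the truncated sum is at most $\epsilon$ times its mean. The mean stays bounded, by Chebyshev's inequality and the finiteness of $\Gamma^\infty(J)$. Thus the conditional law of $\Gamma^\infty(J)$ is degenerate.

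*The law of $M$.* Let $\mathcal N=\lim_K\mathcal N^K$. As the dyadic partition is refined,

$$\sum_B1\{M(B)>y\}\uparrow\mathcal N(J,y).$$

Indeed, by Step 2, the leftmost maximizer of a cell with $M_\delta(B)>y$ satisfies $G_j(K,y)$ with high probability. Its interval $I_{u_p}(j)$ has length $o(N)$, and by (5.6) it lies inside the cell with high probability. So this maximizer is a leader. Conversely, by (5.7), small cells contain at most one counted leader.

By (5.8) and the $L^2$ bounds,

$$E[\mathcal N^K(J,y)\mid W]=\chi^Ke^{-\theta y}E[\Gamma^K(J)\mid W].$$

Let $\pi_B=P(M(B)>y\mid W)$. Then $P(M(J)\le y\mid W)=\prod_B(1-\pi_B)$ and $\sum_B\pi_B\uparrow E[\mathcal N(J,y)\mid W]$.

If $\chi^K$ were unbounded, this conditional mean would be infinite for all $y$ on $\{\Gamma^\infty(J)>0\}$, an event of positive probability. That contradicts $M(J)<\infty$. Let $\chi<\infty$ be a limit point of $\chi^K$. Monotone convergence gives $E[\mathcal N(J,y)\mid W]=\chi e^{-\theta y}\Gamma^\infty(J)$. In particular $\pi_B\le\chi e^{-\theta y}\Gamma^\infty(B)$, which tends to zero uniformly in $B$. Therefore

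$$P(M(J)\le y\mid W)=\exp\{-\chi e^{-\theta y}\Gamma^\infty(J)\}.\tag{5.10}$$

Since $M(J)>-\infty$, we have $\chi>0$ and $\Gamma^\infty(J)>0$ almost surely.

**Step 7. Identification.** Define

$$\Gamma_{(t)}(dx)=t^{-1}e^{t-\theta\beta_t}\exp\Big\{\theta\int_1^{e^{t/2}}q_a(x;W)\,da\Big\}\,dx.$$

By (5.9), if $T'=t$ is held fixed, then $(W_\delta,\Gamma_\delta)$ converges in law to $(W,\Gamma_{(t)})$.

Fix a sequence $\mathcal D$ of values $\delta\to0$ along which $(W_\delta,M_\delta)$ converges. Given any $t_i\to\infty$, take $T'=t_i$ and choose $\delta_i\in\mathcal D$ decreasing fast enough. By Step 6, along a subsequence, $(W,\Gamma_{(t_i)})$ converges in law to $(W,\Gamma^\infty)$. As $\Gamma^\infty$ is a function of $W$, the convergence is in probability.

By (5.10), $\chi\Gamma^\infty$ depends only on $\mathcal D$. So all subsequential limits of $\Gamma_{(t)}$ are positive deterministic multiples of one measure. Choose $c_t$ so that $E\exp\{-c_t\Gamma_{(t)}[0,1]\}=1/2$. Then $c_t\asymp1$, and $c_t\Gamma_{(t)}$ converges in probability to a measure $\Gamma$. This proves (i).

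Since $\mathcal D$ was arbitrary, (5.10) and conditional independence prove (ii) for dyadic intervals. General intervals follow by approximation.

### 5.8 Proof of Theorem 1

Rescale the observations to $x=(X-m_0)/h$. Put $\delta=N^{-1/2}=bh^k/f_0$ and

$$d_n(x)=\frac{f_0-f(m_0+hx)}{bh^k}.$$

Then $d_n(x)\to|x|^k$ locally uniformly, and $d_n$ is monotone on each side of zero.

**Step 1. Comparison with Poisson processes.** Let $\Pi$ be a unit Poisson process on $\mathbb R\times(0,\infty)$ and $g$ a density. Let $\gamma$ be the smallest number for which the graph of $\gamma g$ meets a point of $\Pi$. Then the abscissa of that point has density $g$, and $\gamma$ is an independent standard exponential variable. The other points, lowered by $\gamma g$, form an independent unit Poisson process (Popov and Teixeira, 2015, Section 4).

Apply this successively with $g=f_i$, drawing any other variables from their conditional laws. The sample is then the set of abscissae of the points on or below $G_n=\sum_i\gamma_if_i$.

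Under (2.2), $\sum_i(\gamma_i-1)f_i$ is a martingale in the Hilbert space of Section 3, so its supremum norm is $O_P(\sqrt n)$. In the i.i.d. case, $G_n=f\sum_i\gamma_i$. In both cases $\|G_n-nf\|_\infty=o_P(n\delta)$. Hence there are $\epsilon_n\to0$ such that, with probability tending to one, the rescaled sample lies between Poisson processes $\Pi^-\subset\Pi^+$ with intensities

$$N\{1-\delta d_n(x)\pm\delta\epsilon_n\}_+.$$

It follows that $Z_n$ converges in law to $Z$. On compact sets it differs by $o_P(1)$ from the corresponding paths of $\Pi^\pm$.

Write $Z_n(x)=-\int_0^xd_n+e_n(x)$. Kolmogorov's inequality gives $\sup_x|e_n(x)|/(1+|x|)=O_P(1)$. The comparison also gives $F_n(I)\to\int_If$ in probability for bounded intervals $I$, and hence uniformly over all intervals. So $\sup|e_n|=o_P(n\delta)=o_P(h^{-k-1})$.

Fix a small $r_0>0$ and put $r^*=r_0/h$. For each $\epsilon>0$, with probability close to one when $K$ and $n$ are large,

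$$|e_n(x)|\le K+\epsilon(|x|\wedge r^*)^{k+1}\qquad\text{for all }x.\tag{5.11}$$

**Step 2. Convergence on compact sets.** In the rescaled units put $\lambda=N(1+\delta a)$. Lemma 2.1 gives $L(x)=\text{const}+C_n(x)+H_n(x)$ at sample points, where

$$C_n(x)=\int_{-1/\delta}^2\frac{q_a(x;Z_n)-q_a(0;Z_n)}{1+\delta a}\,da,\qquad H_n(x)=\int_{N(1+2\delta)}^\infty Q(\lambda,x)\frac{d\lambda}\lambda.$$

Fix $R$. For $|x|\le R$, let $H_n^R$ be $H_n$ computed from the points in $[-R-1,R+1]$ alone. By (5.11), the maximizing intervals have the following properties with high probability. They contain $[-R,R]$ when $a$ is very negative, stay bounded when $a$ is bounded below, and have length less than one when $a$ is large. So $C_n+H_n-H_n^R$ converges uniformly on $[-R,R]$, jointly with $Z_n$, to a continuous function determined by $Z$.

We will twice use the following observation. Suppose the maxima of a field satisfy (2.5). Add functions that converge uniformly, jointly with the path, to a continuous function $g$ determined by the path. Then (2.5) holds with $e^{\theta g}\Gamma$ in place of $\Gamma$. This follows by cutting each $J_i$ into short intervals.

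Work along a subsequence given by Theorem 2(ii). First suppose that the points in the window form a Poisson process of rate $N$, with locations $-R-1+(E_1+\dots+E_j)/N$. Up to this translation, locations differ from $j/N$ by $o_P(1)$, and the centered counting path differs from $W_\delta$ by $o_P(1)$. As in (5.9), $H_n^R-H$ converges to a continuous function determined by $W$. Thus the maxima of $H_n^R-\beta_{T_\delta}$ satisfy (2.5) with the measure

$$\Gamma^R(dx)=\lim_t\kappa_t\exp\Big\{\theta\int_2^{e^{t/2}}q_a^R(x;W)\,da\Big\}\,dx,$$

where $q^R$ uses only intervals inside the window.

On the window, the log likelihood ratio of either $\Pi^+$ or $\Pi^-$ to this process converges jointly to $-\int|x|^kdW-\frac12\int|x|^{2k}dx$. This is a function of $W$. By Le Cam's third lemma, the same conditional law holds for $\Pi^\pm$, with $Z$ in place of $W$. Points outside the window are independent of those inside, so we may condition on the whole path. By the Cameron–Martin theorem, the limit defining $\Gamma^R$ also exists in probability for $Z$.

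The maximum of $H_n^R$ over an interval increases when points are added. Its centered values for $\Pi^-$ and $\Pi^+$ are ordered and have the same limit law. Their difference therefore tends to zero in probability, and the result holds for the sample.

Now add $C_n+H_n-H_n^R$. For large $t$, its limit equals $\mathcal L_t(x)-\int_2^{e^{t/2}}q_a^R(x;Z)\,da$, up to a term that depends on neither $x$ nor $t$. This proves (i), except for the finiteness of $\mu(\mathbb R)$.

It also shows that, given $Z$, the limiting maxima of $C_n+H_n-\beta_{T_\delta}$ over disjoint intervals $J_i$ are independent Gumbel variables with weights proportional to $\mu(J_i)$. The $i$th is the largest with probability $\mu(J_i)/\sum_l\mu(J_l)$. So the maximizer of $L$ over $[-R,R]$ converges, jointly with $Z_n$, to a draw from $\mu$ normalized on $[-R,R]$. This limit does not depend on the subsequence. We also obtain

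$$\max_{|x|\le1}\,(C_n+H_n)=\beta_{T_\delta}+O_P(1).\tag{5.12}$$

**Step 3. Tightness of the maximizer.** With probability tending to one, the sample is contained in a Poisson process of rate $N(1+\delta)$. Add a point at zero, so that the spacings are i.i.d. Apply Lemma 2.4 to successive blocks of sites, with $\log\{(1+2\delta)/(1+\delta)\}\sim\delta$ in place of $\delta$. With probability close to one for large $K$,

$$H_n(x)\le\beta_{T_\delta}+K+4\log(1+|x|)\quad\text{at all sample points}.\tag{5.13}$$

We next bound $C_n(x)$ for large $x>0$. Negative $x$ is treated in the same way. Choose $r_0$ so small that $d_n(v)/|v|^k$ is close to one for $0<|v|\le r^*$, and $2\delta(r^*)^k\le1/2$. Put $r=x\wedge(r^*/4)$. Assume (5.11) with $\epsilon$ small, and let $r$ be so large that $K\le\epsilon r^{k+1}$.

The *value* of an interval $[x_1,x_2]$ at level $a$ is $\int_{x_1}^{x_2}(-a-d_n)+e_n(x_2)-e_n(x_1-)$. For $0\le x_1\le x$ we have two facts.

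1. If $d_n(x_1)<-a$, then $[0,x_1)$ has value at least $-C\epsilon r^{k+1}$.
2. If $d_n(x_1)\ge-a$, then every $[x_1,x_2]$ has value at most $C\epsilon r^{k+1}$.

Both are immediate from (5.11), except for fact 2 when $x=r$ and $x_2>4r$. In that case the drift is at most $-c(x_2\wedge r^*)^{k+1}$, which dominates the noise.

Write $q_a(x)=q_a(x;Z_n)$. The two facts show that every interval with $x_1\le x$ and $x_2\ge0$ has value at most $q_a(0)+C\epsilon r^{k+1}$. In particular, $q_a(x)-q_a(0)\le C\epsilon r^{k+1}$ at all levels. This improves in two ranges.

If $-a\ge2r^k$, then $[-r,0)$ has value at least $cr^{k+1}$. Use it to extend the interval in case 1, and to replace the interval in case 2. This gives $q_a(x)\le q_a(0)$.

If $(r/8)^k\le-a\le(r/4)^k$, then $q_a(0)\ge cr^{k+1}$, as the interval $[0,r/16]$ shows. Let $[x_1,x_2]$ contain $x$. If $x_1>r/2$, fact 2 applies. Otherwise split the interval at $r/2$ and $r$. The three pieces have values at most $q_a(0)+C\epsilon r^{k+1}$, $-cr^{k+1}$ and $C\epsilon r^{k+1}$. In both cases $q_a(x)\le q_a(0)-cr^{k+1}$.

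Integrating over $a$, we obtain

$$C_n(x)\le-c\,\{|x|\wedge(r^*/4)\}^{2k+1}.\tag{5.14}$$

Very distant observations lose more. Return to the original units. Choose a large $D_0$ such that, with probability tending to one, fewer than $n/4$ observations are farther than $D_0/2$ from $m_0$. Consider an observation at distance $D>8D_0$, and a level $2n/D\le\lambda\le n/(4D_0)$. The quantity $\#(\mathcal X\cap I)-\lambda|I|$ is at most $n/4$ for intervals containing that observation. It is at least $n/2$ for some interval containing $m_0$. These levels lie in the range $-a\ge2r^k$, so they lower the bound (5.14) by a further $(n/4)\log\{D/(8D_0)\}$.

Since $(r^*)^{2k+1}\asymp n$, these losses dominate the logarithm in (5.13). Comparison with (5.12) gives $(\hat m-m_0)/h=O_P(1)$.

**Step 4. Conclusion.** Given $\epsilon>0$, choose $R$ with $\liminf P(|\hat m-m_0|\le Rh)\ge1-\epsilon$. By Step 2,

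$$E\,\frac{\mu[-R,R]}{\mu[-R',R']}\ge1-\epsilon\qquad\text{for all }R'>R.$$

Hence $\mu(\mathbb R)<\infty$ almost surely. Letting $R\to\infty$ in Step 2 proves (ii).

## References

Abramson, J. and J. Pitman (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput. 20*, 651–682. Theorem numbering as in arXiv:1011.3262.

Aïdékon, E. (2013). Convergence in law of the minimum of a branching random walk. *Ann. Probab. 41*, 1362–1426.

Aïdékon, E. and Z. Shi (2014). The Seneta–Heyde scaling for the branching random walk. *Ann. Probab. 42*, 959–993.

Balabdaoui, F., K. Rufibach, and J. A. Wellner (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. *Ann. Statist. 37*, 1299–1331.

Bickel, P. J. and J. Fan (1996). Some problems on the estimation of unimodal densities. *Statist. Sinica 6*, 23–45.

Biskup, M. and O. Louidor (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys. 345*, 271–304.

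Bramson, M. (1978). Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math. 31*, 531–581.

Bramson, M., J. Ding, and O. Zeitouni (2016). Convergence in law of the maximum of the two-dimensional discrete Gaussian free field. *Comm. Pure Appl. Math. 69*, 62–123.

Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math. 16*, 31–41.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab. 10*, 689–701.

Denisov, D., A. Sakhanenko, and V. Wachtel (2018). First-passage times for random walks with nonidentically distributed increments. *Ann. Probab. 46*, 3313–3350.

Duplantier, B., R. Rhodes, S. Sheffield, and V. Vargas (2014). Renormalization of critical Gaussian multiplicative chaos and KPZ relation. *Comm. Math. Phys. 330*, 283–330.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab. 11*, 1016–1027.

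Has'minskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics*, 91–97. Reidel, Dordrecht.

Jeng, X. J. and P. A. Mykland (2008). A shape restricted nonparametric method with financial application. Technical Report 08-08, Department of Statistics, Purdue University.

Lalley, S. P. and T. Sellke (1987). A conditional limit theorem for the frontier of a branching Brownian motion. *Ann. Probab. 15*, 1052–1061.

Müller, D. W. and G. Sawitzki (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc. 86*, 738–746.

Polonik, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist. 26*, 1857–1877.

Popov, S. and A. Teixeira (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc. 17*, 2545–2593.

Shoung, J.-M. and C.-H. Zhang (2001). Least squares estimators of the mode of a unimodal regression function. *Ann. Statist. 29*, 648–665.

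Woodroofe, M. and J. Sun (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica 3*, 501–515.
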